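\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\renewcommand{\thealgorithm}{\Alph{algorithm}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\enorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\edual}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\SMG}{\mathrm{sMG}}
\newcommand{\AS}{\mathrm{AS}}
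\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}

\title[A short proof of robust contraction for GPCG]{A short proof of $h$- and $p$-robust contraction \\ for multigrid-preconditioned GPCG on adaptive meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study symmetric diffusion problems whose coefficient is Lipschitz continuous on each element of an admissible initial mesh. They are discretized by conforming finite elements of degree $p$ on meshes generated by newest vertex bisection. Hilbert, Mira\c{c}i, and Praetorius showed that the generalized preconditioned conjugate gradient method (GPCG) with a local multigrid preconditioner contracts the energy error in each step, by a factor that is independent of the mesh size $h$ and of $p$ and that involves only the local variation of the coefficient. We give a short proof of this theorem in every space dimension. It includes the contraction of the multigrid method and quotes only three standard shape properties of bisection. Robustness in $h$ comes from one estimate for the Crouzeix--Raviart interpolation error, summed over the whole bisection tree. Robustness in $p$ comes from an explicit formula that localizes a function to vertex patches without raising its degree. The same lemmas cover the symmetric multigrid and additive Schwarz preconditioners.
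\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded polyhedral Lipschitz domain, let $f\in L^2(\Omega)$, and let $\vec K$ be a bounded, symmetric, and uniformly positive definite matrix field. The model problem is
\begin{equation}\label{eq:model}
-\dive(\vec K\nabla u^\star)=f\quad\text{in }\Omega,\qquad u^\star=0\quad\text{on }\partial\Omega .
\end{equation}
The theory of optimal complexity for adaptive finite element methods asks for an algebraic solver whose steps have linear cost and reduce the energy error by a fixed factor~\cite{GHPS21,BFM25}. Hilbert, Mira\c{c}i, and Praetorius~\cite[Theorem~8]{HMP26} proved such a reduction for the GPCG method of~\cite{Bla02}, preconditioned by the non-linear and non-symmetric V-cycle of~\cite{IMPS24}. They assume $d\le3$, newest vertex bisection (NVB) from an admissible initial mesh, and a coefficient that is Lipschitz continuous on each initial element. Their factor is independent of $h$ and $p$ and depends on $\vec K$ only through local quantities.

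Their proof writes the V-cycle in matrix form and then quotes the contraction of GPCG from~\cite{Bla02} and that of the V-cycle from~\cite{IMPS24,Hil25}. The latter holds the difficulty and rests on three further results: the lowest-order multilevel decomposition of~\cite{WZ17}, a strengthened Cauchy--Schwarz inequality in the manner of~\cite{CNX12,HWZ12}, obtained through auxiliary uniform meshes, and the $p$-robust patch decomposition of~\cite{SMPZ08}. The recent abstract treatment~\cite{FHMP26} is also built on a stable decomposition and a strengthened Cauchy--Schwarz inequality. Other routes to some of these ingredients are known. The multilevel norm equivalence can be derived from $K$-functionals~\cite{BY93}. A $p$-robust decomposition in any dimension follows from the bubble transform~\cite{FW16,LZ26}, which uses a recursion over subsimplices and Hardy inequalities.

The present work proves the theorem, for all $d\ge1$, without any of these results. Two computations take their place. First, the Crouzeix--Raviart interpolant $J_Tv$ of a finite element function $v$ satisfies
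\[
\sum_T\big(h_T^{-2}\|v-J_Tv\|_T^2+h_T^{-1}\|v-J_Tv\|_{\partial T}^2\big)\lesssim\|\nabla v\|_\Omega^2 ,
\]
where $T$ runs through \emph{all} simplices that bisection can produce (Lemma~\ref{lem:tree}). This follows from the Pythagorean theorem and the fact that a child shares a face with its parent. The estimate controls both the multilevel decomposition and the interaction between levels. It holds on each initial element separately, so the local dependence on $\vec K$ requires no extra argument. Second, with the hat functions $\varphi_z$, a continuous piecewise polynomial $w$ of degree $p$ splits as
\[
w=\sum_z\varphi_z\,\Big(w+\frac1p\,(z-x)\cdot\nabla w\Big).
\]
Every term is continuous and again of degree $p$, and the Legendre differential equation bounds its gradient uniformly in $p$ (Lemma~\ref{lem:p}).

To our knowledge, these two arguments are new, but their building blocks are not. The gradient identity for $J_T$ is from~\cite{CR73}, and nonconforming hierarchies appear in~\cite{Osw92}. The first estimate is a bisection analogue of Dorronsoro's theorem~\cite{Dor85}. The bracket in the second formula is the classical first polar of a polynomial (see~\cite{Ram89}), and the weighted Bernstein inequality that we apply to it is well known (cf.~\cite{BS00}). We also use averaged Taylor polynomials~\cite{DS80}, the passage from elementwise to conforming approximation across faces~\cite{Vee16}, and elementwise integration by parts as in~\cite{Yse86}. Telescoping quasi-interpolants and counting patches of equal size are standard in local multigrid theory~\cite{WC06,CNX12,WZ17}. The final energy argument follows~\cite{BPWX91,XZ02}, with step-sizes treated as in~\cite{MPV21,IMPS24}.

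\medskip
\textbf{Outline.}
Section~\ref{sec:setting} fixes the assumptions. Section~\ref{sec:gpcg} treats GPCG (Algorithm~\ref{alg:gpcg}, Proposition~\ref{prop:gpcg}). Section~\ref{sec:mg} states the V-cycle (Algorithm~\ref{alg:mg}) and proves the main result (Theorem~\ref{thm:main}). Section~\ref{sec:pcg}, which the main result does not need, covers the two symmetric preconditioners of~\cite{HMP26} (Theorem~\ref{thm:pcg}). The algorithms are unchanged, and we refer to~\cite{HMP26} for their cost and their use in the adaptive loop.

\section{Setting}\label{sec:setting}

\subsection{Mesh and space hierarchy}
Let $\TT_0$ be a conforming simplicial mesh of $\Omega$, admissible in the sense of~\cite{Ste08}. For $\ell=1,\dots,L$, let $\TT_\ell$ be the coarsest conforming NVB refinement of $\TT_{\ell-1}$ in which a given, possibly empty, set of marked elements is bisected. For $d=1$, we use the bisection algorithm of~\cite{AFF13}. Simplices are closed, a \emph{face} has dimension $d-1$, and $h_T\coloneqq|T|^{1/d}$.

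Let $\FF$ be the infinite forest that consists of $\TT_0$ and all its descendants under bisection. We write $\FF_n(T)$ for the $2^n$ descendants of $T\in\FF$ after $n$ bisections; each has volume $2^{-n}|T|$. There is a constant $\gamma\ge1$, depending only on $\TT_0$, such that
\begin{subequations}\label{eq:mesh}
\begin{align}
\diam(T)&\le\gamma\,h_T&&\text{for all }T\in\FF,\label{eq:mesh-a}\\
h_T&\le\gamma\,h_{T'}&&\text{for all }T,T'\in\TT_\ell\text{ with }T\cap T'\ne\emptyset,\label{eq:mesh-b}\\
h_T&\le\gamma\,h_{T'}&&\text{for all }T\in\TT_{\ell-1},\ T'\in\TT_\ell\text{ with }T'\subseteq T.\label{eq:mesh-c}
\end{align}
\end{subequations}
For $d\ge2$, the first two bounds are the shape regularity of NVB~\cite[Theorem~2.1]{Ste08}. The third is proved in~\cite{GSS14} for one marked element. It extends to several, because the refined mesh is the overlay of the individual refinements. For $d=1$, see~\cite{AFF13}. Nothing else about NVB will be used.

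For a vertex $z$ in the vertex set $\VV_\ell$ of $\TT_\ell$, let $\varphi_{\ell,z}$ be the hat function, $\TT_\ell(z)\coloneqq\{T\in\TT_\ell:z\in T\}$ the patch, $\omega_\ell(z)$ the interior of its union, and $h_{\ell,z}\coloneqq\max_{T\in\TT_\ell(z)}h_T$. By~\eqref{eq:mesh}, the number of elements in a patch is bounded. For $\ell\ge1$, put
\[
\VV_\ell^+\coloneqq(\VV_\ell\setminus\VV_{\ell-1})\cup\{z\in\VV_{\ell-1}:\omega_\ell(z)\ne\omega_{\ell-1}(z)\}.
\]
Let $\XX_\ell^r\subset H_0^1(\Omega)$ be the space of $\TT_\ell$-piecewise polynomials of degree at most $r$, and let $\XX_{\ell,z}^r$ consist of those that vanish outside $\overline{\omega_\ell(z)}$. In particular, $\XX_{\ell,z}^1$ is spanned by $\varphi_{\ell,z}$ if $z\in\Omega$ and is trivial if $z\in\partial\Omega$.

\subsection{Weak formulation}
We assume $\vec K|_T\in[W^{1,\infty}(T)]^{d\times d}$ for all $T\in\TT_0$. Write $\|\cdot\|_\omega$ for the $L^2(\omega)$-norm, and set $\edual{v}{w}_\omega\coloneqq\int_\omega\vec K\nabla v\cdot\nabla w$ and $\enorm{v}_\omega^2\coloneqq\edual{v}{v}_\omega$, without index if $\omega=\Omega$. Given $p\ge1$, the Galerkin solution $u_L^\star\in\XX_L^p$ of~\eqref{eq:model} satisfies $\edual{u_L^\star}{v}=\int_\Omega fv$ for all $v\in\XX_L^p$. Fix a basis of $\XX_L^p$ with coefficient map $\chi\colon\XX_L^p\to\R^N$. Then $\vec x^\star=\chi(u_L^\star)$ solves $\vec A\vec x^\star=\vec b$ with the symmetric positive definite (SPD) Galerkin matrix $\vec A$. With the Euclidean product $(\cdot,\cdot)_2$ and $(\vec x,\vec y)_{\vec A}\coloneqq(\vec A\vec x,\vec y)_2$, we have $|\chi(v)|_{\vec A}=\enorm{v}$.

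For $T\in\FF$ with ancestor $T_0\in\TT_0$, let $a_T\coloneqq\inf_{T_0}\lambda_{\min}(\vec K)$. The local variation of $\vec K$ is measured by
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\max_{\substack{T,T'\in\TT_0\\T\cap T'\ne\emptyset}}\frac{\sup_T\lambda_{\max}(\vec K)+h_T\|\dive\vec K\|_{L^\infty(T)}}{a_{T'}} .
\end{equation}
\emph{The constants hidden in $\lesssim$ and $\simeq$ depend only on $d$, $\gamma$, and an upper bound for $\kappa$.} Thus, for all $T,T'\in\FF$ with $T\cap T'\neq\emptyset$,
\begin{equation}\label{eq:weights}
a_T\simeq a_{T'},\qquad\enorm{w}_T^2\simeq a_T\|\nabla w\|_T^2,\qquad|\vec K|+h_T|\dive\vec K|\lesssim a_T\ \text{ on }T.
\end{equation}

\section{Generalized preconditioned conjugate gradient method}\label{sec:gpcg}

The following method from~\cite{Bla02} accepts any map $\vec B\colon\R^N\to\R^N$ as a preconditioner.

\begin{algorithm}[GPCG]\label{alg:gpcg}
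\textbf{Input:} $\vec x^0\in\R^N$. Put $\vec r^0\coloneqq\vec b-\vec A\vec x^0$ and $\vec p^0\coloneqq\vec s^0\coloneqq\vec B[\vec r^0]$. For $k=0,1,\dots$, as long as $\vec r^k\ne0$, compute:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\vec x^{k+1}\coloneqq\vec x^k+\alpha_k\vec p^k$ and $\vec r^{k+1}\coloneqq\vec r^k-\alpha_k\vec A\vec p^k$, where $\alpha_k\coloneqq(\vec s^k,\vec r^k)_2/|\vec p^k|_{\vec A}^2$;
\item $\vec s^{k+1}\coloneqq\vec B[\vec r^{k+1}]$ and $\vec p^{k+1}\coloneqq\vec s^{k+1}+\beta_k\vec p^k$, where $\beta_k\coloneqq(\vec s^{k+1},\vec r^{k+1}-\vec r^k)_2/(\vec s^k,\vec r^k)_2$.
\end{enumerate}
\end{algorithm}

The next statement is due to Blaheta~\cite[Theorem~3.4]{Bla02}. We include its short proof.

\begin{proposition}[GPCG inherits contraction]\label{prop:gpcg}
Let $0\le q<1$ and suppose that
\begin{equation}\label{eq:B}
|\vec e-\vec B[\vec A\vec e]|_{\vec A}\le q\,|\vec e|_{\vec A}\quad\text{for all }\vec e\in\R^N.
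\end{equation}
Then Algorithm~\ref{alg:gpcg} is well defined, and each step satisfies $|\vec x^\star-\vec x^{k+1}|_{\vec A}\le q\,|\vec x^\star-\vec x^k|_{\vec A}$.
\end{proposition}

\begin{proof}
Let $\vec e^k\coloneqq\vec x^\star-\vec x^k\ne0$. Then $\vec r^k=\vec A\vec e^k$, and~\eqref{eq:B} gives $(\vec s^k,\vec r^k)_2=(\vec e^k,\vec s^k)_{\vec A}>0$. We show by induction that
\begin{equation}\label{eq:induction}
(\vec e^k,\vec p^k)_{\vec A}=(\vec e^k,\vec s^k)_{\vec A}\quad\text{and}\quad|\vec p^k|_{\vec A}\le|\vec s^k|_{\vec A}.
\end{equation}
This is clear for $k=0$. If it holds for $k$, then $\vec p^k\ne0$ and $\alpha_k$ is the exact line-search parameter, so that $(\vec e^{k+1},\vec p^k)_{\vec A}=0$. Moreover, $\vec r^{k+1}-\vec r^k=-\alpha_k\vec A\vec p^k$ gives $\beta_k=-(\vec s^{k+1},\vec p^k)_{\vec A}/|\vec p^k|_{\vec A}^2$. Hence $\vec p^{k+1}$ is the component of $\vec s^{k+1}$ that is $\vec A$-orthogonal to $\vec p^k$. These two facts give~\eqref{eq:induction} for $k+1$. Finally,
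\[
|\vec e^{k+1}|_{\vec A}^2=|\vec e^k|_{\vec A}^2-\frac{(\vec e^k,\vec p^k)_{\vec A}^2}{|\vec p^k|_{\vec A}^2}\le|\vec e^k|_{\vec A}^2-\frac{(\vec e^k,\vec s^k)_{\vec A}^2}{|\vec s^k|_{\vec A}^2}=\min_{t\in\R}|\vec e^k-t\vec s^k|_{\vec A}^2\le q^2|\vec e^k|_{\vec A}^2.\qedhere
\]
\end{proof}

\section{Non-linear and non-symmetric multigrid preconditioner}\label{sec:mg}

\subsection{Preconditioner and main result}
Let $L\ge1$. The smoother works on the vertices $z\in\ZZ_\ell$ with the local spaces $\YY_{\ell,z}$, where
\[
\ZZ_\ell\coloneqq\VV_\ell^+,\quad\YY_{\ell,z}\coloneqq\XX_{\ell,z}^1\quad\text{for }1\le\ell<L,\qquad\qquad\ZZ_L\coloneqq\VV_L,\quad\YY_{L,z}\coloneqq\XX_{L,z}^p .
\]
If $p=1$, the choice $\ZZ_L\coloneqq\VV_L^+$ is also allowed. A hierarchy with only one mesh is covered by taking $L=1$ and $\TT_1=\TT_0$.

\begin{algorithm}[V-cycle from~\cite{IMPS24}]\label{alg:mg}
\textbf{Input:} A linear functional $R$ on $\XX_L^p$ (the residual).
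\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textbf{Coarse solve:} Find $\sigma_0\in\XX_0^1$ with $\edual{\sigma_0}{w}=R(w)$ for all $w\in\XX_0^1$.
\item \textbf{Local corrections:} For $\ell=1,\dots,L$ and $z\in\ZZ_\ell$, find $\rho_{\ell,z}\in\YY_{\ell,z}$ with
\[
\edual{\rho_{\ell,z}}{w}=R(w)-\edual{\sigma_{\ell-1}}{w}\quad\text{for all }w\in\YY_{\ell,z}.
\]
Put $\rho_\ell\coloneqq\sum_{z\in\ZZ_\ell}\rho_{\ell,z}$ and $\sigma_\ell\coloneqq\sigma_{\ell-1}+\lambda_\ell\rho_\ell$, where
\[
\nu_\ell\coloneqq\frac{R(\rho_\ell)-\edual{\sigma_{\ell-1}}{\rho_\ell}}{\enorm{\rho_\ell}^2},\qquad
\lambda_\ell\coloneqq\begin{cases}\nu_\ell&\text{if }\nu_\ell\le d+1\text{ or }\ell=L,\\(d+1)^{-1}&\text{otherwise.}\end{cases}
\]
If $\rho_\ell=0$, the step-size has no effect and we set $\nu_\ell\coloneqq1$.
\end{enumerate}
\textbf{Output:} The correction $\sigma_L\in\XX_L^p$.
\end{algorithm}

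For $\vec r\in\R^N$, run Algorithm~\ref{alg:mg} with $R(w)\coloneqq(\vec r,\chi(w))_2$ and define $\vec B^{\MG}[\vec r]\coloneqq\chi(\sigma_L)$. This is the preconditioner that~\cite[Section~4]{HMP26} writes out in terms of matrices.

\begin{theorem}[GPCG with multigrid preconditioner]\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, there is $0<q<1$, depending only on $d$, $\gamma$, and an upper bound for $\kappa$, with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For all $e\in\XX_L^p$, Algorithm~\ref{alg:mg} with $R=\edual{e}{\cdot}$ satisfies $\enorm{e-\sigma_L}\le q\,\enorm{e}$. This remains true if the step-sizes are replaced by $\lambda_1=\dots=\lambda_L=(d+1)^{-1}$.
\item For every initial guess, Algorithm~\ref{alg:gpcg} with $\vec B=\vec B^{\MG}$ is well defined. In each step, its iterates $\vec x^k=\chi(u_L^k)$ satisfy
\[
\enorm{u_L^\star-u_L^{k+1}}=|\vec x^\star-\vec x^{k+1}|_{\vec A}\le q\,|\vec x^\star-\vec x^k|_{\vec A}=q\,\enorm{u_L^\star-u_L^k}.
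\]
\end{enumerate}
In particular, $q$ is independent of $p$, of $L$, and of the marked elements.
\end{theorem}

\begin{remark}
In~\cite{HMP26}, the factor depends on $d$, $\TT_0$, $\gamma$, and two constants $C_{\rm loc}^{(1)}$, $C_{\rm loc}^{(2)}$. The first of these bounds the ratios of $\sup\lambda_{\max}(\vec K)$ and $\|\dive\vec K\|_{L^\infty}$ to $\inf\lambda_{\min}(\vec K)$ on all two-layer vertex patches of $\TT_0$. Two intersecting elements of $\TT_0$ share a vertex, so $\kappa\le(1+\max_{T\in\TT_0}h_T)\,C_{\rm loc}^{(1)}$. Hence Theorem~\ref{thm:main} contains~\cite[Theorem~8]{HMP26}.
\end{remark}

The proof is given in Section~\ref{sec:proof}, after four lemmas and one proposition.

\subsection{Auxiliary results on the mesh hierarchy}
For $T\in\FF$ and $w\in H^1(T)$, define
\[
\|w\|_{*,T}^2\coloneqq a_T\big(h_T^{-2}\|w\|_T^2+h_T^{-1}\|w\|_{\partial T}^2\big).
\]
We need three properties of this norm. First, $h_S=2^{-n/d}h_T$ for $S\in\FF_n(T)$, and the boundaries of these $S$ cover $\partial T$. Hence
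\begin{equation}\label{eq:gain}
\|w\|_{*,T}^2\le2^{-n/d}\sum_{S\in\FF_n(T)}\|w\|_{*,S}^2 .
\end{equation}
Second, let $\rho$ be affine on $T$ and let $z$ be a vertex of a face $F$ of $T$. Scaling shows that
\begin{equation}\label{eq:scaling}
\enorm{\rho}_T^2\lesssim\|\rho\|_{*,T}^2\simeq a_Th_T^{-2}\|\rho\|_T^2\simeq a_Th_T^{d-2}\!\!\sum_{y\text{ vertex of }T}\!\!|\rho(y)|^2,\qquad h_T^{d-1}|\rho(z)|^2\lesssim\|\rho\|_F^2 .
\end{equation}
Third, since $\nabla\rho$ is constant, integration by parts and~\eqref{eq:weights} give
\begin{equation}\label{eq:parts}
|\edual{\rho}{w}_T|=\Big|\int_{\partial T}w\,\vec n\cdot\vec K\nabla\rho-\int_Tw\,\dive\vec K\cdot\nabla\rho\Big|\lesssim\enorm{\rho}_T\,\|w\|_{*,T}.
\end{equation}

For $v\in\XX_L^p$ and $T\in\FF$, let $J_Tv$ be the affine function that has the same mean as $v$ on each face of $T$. By the divergence theorem,
\begin{equation}\label{eq:CR}
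g_T\coloneqq\nabla J_Tv=\frac1{|T|}\int_T\nabla v .
\end{equation}
We abbreviate $\varepsilon_T\coloneqq\|v-J_Tv\|_{*,T}$.

\begin{lemma}[Summation over the bisection forest]\label{lem:tree}
For all $v\in\XX_L^p$, there holds $\sum_{T\in\FF}\varepsilon_T^2\lesssim\enorm{v}^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (parent and child):} A child $S\in\FF_1(T)$ has a whole face in common with $T$, namely the one opposite to its new vertex. The affine function $J_Sv-J_Tv$ has mean zero on this face and thus vanishes at its barycenter. Therefore $|J_Sv-J_Tv|\le\gamma h_S|g_S-g_T|$ on $S$. By~\eqref{eq:CR}, $g_T$ is the mean of the two vectors $g_S$, so that
\[
\sum_{S\in\FF_1(T)}\|J_Sv-J_Tv\|_{*,S}^2\lesssim a_T\sum_{S\in\FF_1(T)}|S|\,|g_S-g_T|^2=a_T\Big(\sum_{S\in\FF_1(T)}|S|\,|g_S|^2-|T|\,|g_T|^2\Big).
\]
The right-hand side telescopes over the generations, and $|S|\,|g_S|^2\le\|\nabla v\|_S^2$. This gives
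\[
\Delta^2\coloneqq\sum_{T\in\FF}\sum_{S\in\FF_1(T)}\|J_Sv-J_Tv\|_{*,S}^2\lesssim\sum_{T\in\TT_0}a_T\|\nabla v\|_T^2\le\enorm{v}^2 .
\]

\textbf{Step 2 (absorption):} The sum $E^2\coloneqq\sum_{T\in\FF}\varepsilon_T^2$ is finite. Indeed, all but finitely many $T\in\FF$ lie in an element of $\TT_L$. On these, $|v-J_Tv|\le C(v)\,h_T^2$ by Taylor's theorem, and $\sum_{T\in\FF}h_T^2|T|$ is a convergent geometric series. Now~\eqref{eq:gain} with $n=1$ and the triangle inequality yield
\[
E\le2^{-1/(2d)}\Big(\sum_{T\in\FF}\sum_{S\in\FF_1(T)}\|v-J_Tv\|_{*,S}^2\Big)^{1/2}\le2^{-1/(2d)}\,(E+\Delta).
\]
Hence $E\lesssim\Delta\lesssim\enorm{v}$.
\end{proof}

To pass to conforming functions, we use the operators
\begin{equation}\label{eq:D}
(D_z^rv)(x)\coloneqq v(x)+\frac1r\,(z-x)\cdot\nabla v(x)\quad\text{for }r\in\{1,p\}.
\end{equation}
If $v$ is affine, then $D_z^1v$ is the constant $v(z)$. Define $I_\ell v\in\XX_\ell^1$ by
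\[
(I_\ell v)(z)\coloneqq\frac1{|\omega_\ell(z)|}\int_{\omega_\ell(z)}D_z^1v\quad\text{for }z\in\VV_\ell\cap\Omega .
\]
This value depends on $\TT_\ell$ only through the set $\omega_\ell(z)$. The definition of $\VV_\ell^+$ therefore gives
\begin{equation}\label{eq:local}
(I_\ell v-I_{\ell-1}v)(z)=0\quad\text{for all }z\in\VV_\ell\setminus\VV_\ell^+ .
\end{equation}

\begin{lemma}[Quasi-interpolation]\label{lem:I}
For all $v\in\XX_L^p$, $0\le\ell\le L$, and $T\in\TT_\ell$, there holds
\[
\|v-I_\ell v\|_{*,T}^2+\enorm{J_Tv-I_\ell v}_T^2\lesssim\sum_{T'\in\TT_\ell,\ T'\cap T\ne\emptyset}\varepsilon_{T'}^2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:scaling} and the triangle inequality, it suffices to show for each vertex $z$ of $T$ that
\begin{equation}\label{eq:nodal}
|(J_Tv-I_\ell v)(z)|\lesssim b\coloneqq a_T^{-1/2}h_T^{1-d/2}\sum_{T'\in\TT_\ell(z)}\varepsilon_{T'} .
\end{equation}
If $T',T''\in\TT_\ell(z)$ share a face $F$, then $z\in F$, and~\eqref{eq:scaling} gives
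\[
|(J_{T'}v-J_{T''}v)(z)|\lesssim h_T^{(1-d)/2}\big(\|v-J_{T'}v\|_F+\|v-J_{T''}v\|_F\big)\lesssim b .
\]
In the same way, $|(J_{T'}v)(z)|\lesssim b$ if $T'$ has a face $F\subseteq\partial\Omega$ with $z\in F$, since $v=0$ on $F$.

If $z\in\partial\Omega$, a chain of face neighbors in $\TT_\ell(z)$ leads from $T$ to such an element. Since the patch has boundedly many elements and $(I_\ell v)(z)=0$, this proves~\eqref{eq:nodal}.

If $z\in\Omega$, such chains lead from $T$ to every $T'\in\TT_\ell(z)$, so that $|(J_Tv-J_{T'}v)(z)|\lesssim b$. On each face of $T'$, the function $w\coloneqq v-J_{T'}v$ has mean zero and $(z-x)\cdot\vec n$ is constant. Integration by parts thus gives $\int_{T'}(z-x)\cdot\nabla w=d\int_{T'}w$, whence
\[
\Big|\frac1{|T'|}\int_{T'}D_z^1v-(J_{T'}v)(z)\Big|=\Big|\frac1{|T'|}\int_{T'}D_z^1w\Big|=\frac{d+1}{|T'|}\Big|\int_{T'}w\Big|\lesssim b .
\]
As $(I_\ell v)(z)$ is a convex combination of the means of $D_z^1v$ over $T'\in\TT_\ell(z)$, we obtain~\eqref{eq:nodal}.
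\end{proof}

The next lemma says that, over all levels, the smoother visits each location only boundedly often at each scale; cf.~\cite[Lemma~3.1]{WC06}.

\begin{lemma}[Counting patches]\label{lem:count}
Let $x\in\R^d$, $h>0$, and $c\ge1$. The number of pairs $(\ell,z)$ with $1\le\ell\le L$, $z\in\VV_\ell^+$, $h/c\le h_{\ell,z}\le ch$, and $|z-x|\le ch$ is bounded in terms of $c$, $d$, and $\gamma$.
\end{lemma}

\begin{proof}
For each such pair there is an element $S\in\TT_\ell(z)\setminus\TT_{\ell-1}$, since otherwise $z\in\VV_{\ell-1}$ and $\TT_\ell(z)=\TT_{\ell-1}(z)$. A simplex is new on at most one level, so each $S$ serves at most $d+1$ pairs. With constants depending on $c$, $d$, and $\gamma$, these simplices have volume $\simeq h^d$ and lie in a ball of radius $\lesssim h$. If two distinct simplices of $\FF$ overlap in positive measure, one is an ancestor of the other and has at least twice its volume. Hence the simplices $S$ have bounded overlap, and a comparison of volumes bounds their number.
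\end{proof}

\subsection{Auxiliary result on the polynomial degree}
In this subsection, we write $\varphi_z\coloneqq\varphi_{L,z}$.

\begin{lemma}[Degree-preserving localization]\label{lem:p}
For $w\in\XX_L^p$ and $z\in\VV_L$, let $Q_zw\coloneqq\varphi_z\,D_z^pw$. Then $Q_zw\in\XX_{L,z}^p$, $\sum_{z\in\VV_L}Q_zw=w$, and
\begin{equation}\label{eq:Q}
\|\nabla Q_zw\|_T\lesssim h_T^{-1}\|w\|_T+\|\nabla w\|_T\quad\text{for all }T\in\TT_L(z).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1 (algebraic properties):} The operator $D_z^p$ multiplies the monomial $(x-z)^\alpha$ by $1-|\alpha|/p$. Thus $D_z^pw$ has degree at most $p-1$ on each element, and $Q_zw$ has degree at most $p$. Let $F$ be a face of $\TT_L$. If $z\notin F$, then $\varphi_z=0$ on $F$. If $z\in F$, then $z-x$ is tangential to $F$ for $x\in F$, so the trace of $Q_zw$ on $F$ is determined by $w|_F$. Hence $Q_zw$ is continuous and vanishes on $\partial\Omega$. The identities $\sum_z\varphi_z=1$ and $\sum_z\varphi_z(x)(z-x)=0$ give $\sum_zQ_zw=w$.

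\textbf{Step 2 (Bernstein inequality):} Let $y\ne z$ be vertices of $T$, and write $\partial_{z-y}\coloneqq(z-y)\cdot\nabla$. We claim that all polynomials $g$ of degree at most $p-1$ satisfy
\begin{equation}\label{eq:bernstein}
\int_T\varphi_y\varphi_z\,|\partial_{z-y}g|^2\le p^2\,\|g\|_T^2 .
\end{equation}
A chord of $T$ parallel to $z-y$ has the form $x(t)=x_0+ts(z-y)$, $0\le t\le1$, and on it $\varphi_z=st$ and $\varphi_y=s(1-t)$. With $G(t)\coloneqq g(x(t))$, the integrand on the left equals $t(1-t)|G'(t)|^2$. The Legendre polynomials $P_n$ on $(0,1)$ are orthogonal and satisfy $-(t(1-t)P_n')'=n(n+1)P_n$. Expanding $G$ in $P_0,\dots,P_{p-1}$ gives $\int_0^1t(1-t)|G'|^2\le p(p-1)\int_0^1G^2$. Fubini's theorem proves~\eqref{eq:bernstein}.

\textbf{Step 3 (stability):} On $T$, we have $z-x=\sum_y\varphi_y(x)(z-y)$, where $y$ runs through the other vertices of $T$. The product rule gives
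\[
\nabla Q_zw=(D_z^pw)\,\nabla\varphi_z+\Big(1-\frac1p\Big)\varphi_z\nabla w+\frac1p\sum_y\varphi_y\varphi_z\,\partial_{z-y}\nabla w .
\]
The first two terms satisfy the bound in~\eqref{eq:Q}, since $|\nabla\varphi_z|\lesssim h_T^{-1}$ and $|z-x|\lesssim h_T$. The last term has norm at most $d\,\|\nabla w\|_T$, by $0\le\varphi_y\varphi_z\le1$ and~\eqref{eq:bernstein} for the components of $\nabla w$.
\end{proof}

\subsection{Multilevel decomposition}
Let $\PP_{\ell,z}$ be the $\edual{\cdot}{\cdot}$-orthogonal projection onto $\YY_{\ell,z}$. The second estimate below takes the place of the strengthened Cauchy--Schwarz inequality.

\begin{proposition}[Stable decomposition with control of the tails]\label{prop:dec}
For every $v\in\XX_L^p$, there are $v_{\ell,z}\in\YY_{\ell,z}$ such that
\begin{equation}\label{eq:tails}
v-I_jv=\sum_{\ell=j+1}^L\sum_{z\in\ZZ_\ell}v_{\ell,z}\quad\text{for all }0\le j<L,
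\end{equation}
and
\begin{equation}\label{eq:stable}
\enorm{I_0v}^2+\sum_{\ell=1}^L\sum_{z\in\ZZ_\ell}\enorm{v_{\ell,z}}^2\lesssim\enorm{v}^2,\qquad
\sum_{\ell=1}^{L-1}\sum_{z\in\ZZ_\ell}\enorm{\PP_{\ell,z}(v-I_\ell v)}^2\lesssim\enorm{v}^2 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1 (construction):} With $w\coloneqq v-I_{L-1}v$, set
\[
v_{\ell,z}\coloneqq(I_\ell v-I_{\ell-1}v)(z)\,\varphi_{\ell,z}\quad\text{for }1\le\ell<L,\qquad v_{L,z}\coloneqq Q_zw .
\]
Then~\eqref{eq:tails} follows from~\eqref{eq:local} and Lemma~\ref{lem:p}. If $p=1$, we have $I_Lv=v$ and $Q_zw=w(z)\varphi_{L,z}$. By~\eqref{eq:local}, only $z\in\VV_L^+$ contribute in this case.

\textbf{Step 2 (intermediate levels):} Let $1\le\ell<L$ and $z\in\VV_\ell^+$. For $T\in\TT_\ell$, let $T^-\in\TT_{\ell-1}$ be the element containing $T$, and put
\[
\mu_{\ell,z}^2\coloneqq\sum_{T\in\TT_\ell(z)}\big(\|v-I_\ell v\|_{*,T}^2+\|v-I_{\ell-1}v\|_{*,T^-}^2\big).
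\]
From~\eqref{eq:scaling} and~\eqref{eq:mesh-c}, we get
\[
\enorm{v_{\ell,z}}^2\lesssim\sum_{T\in\TT_\ell(z)}a_Th_T^{-2}\|I_\ell v-I_{\ell-1}v\|_T^2\lesssim\mu_{\ell,z}^2 .
\]
For $\rho\coloneqq\PP_{\ell,z}(v-I_\ell v)$, estimate~\eqref{eq:parts} gives $\enorm{\rho}^2=\edual{\rho}{v-I_\ell v}\lesssim\enorm{\rho}\,\mu_{\ell,z}$, that is, $\enorm{\rho}\lesssim\mu_{\ell,z}$.

By Lemma~\ref{lem:I}, $\mu_{\ell,z}^2$ is bounded by a sum of boundedly many terms $\varepsilon_{T'}^2$. By~\eqref{eq:mesh}, each of these $T'$ has $h_{T'}\simeq h_{\ell,z}$ and lies within distance $\lesssim h_{\ell,z}$ of $z$. Lemma~\ref{lem:count} shows that a fixed $T'\in\FF$ occurs for boundedly many pairs $(\ell,z)$. With Lemma~\ref{lem:tree}, we conclude that
\[
\sum_{\ell=1}^{L-1}\sum_{z\in\VV_\ell^+}\mu_{\ell,z}^2\lesssim\sum_{T'\in\FF}\varepsilon_{T'}^2\lesssim\enorm{v}^2 .
\]

\textbf{Step 3 (coarsest and finest level):} By~\eqref{eq:CR}, $\enorm{J_Tv}_T\lesssim\enorm{v}_T$. Lemmas~\ref{lem:tree} and~\ref{lem:I} therefore give, on each single level $\ell$,
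\[
\sum_{T\in\TT_\ell}\big(\|v-I_\ell v\|_{*,T}^2+\enorm{v-I_\ell v}_T^2\big)\lesssim\enorm{v}^2 .
\]
The case $\ell=0$ bounds $\enorm{I_0v}$. The case $\ell=L-1$, together with~\eqref{eq:Q} and~\eqref{eq:mesh-c}, yields
\[
\sum_{z\in\VV_L}\enorm{Q_zw}^2\lesssim\sum_{T\in\TT_L}\big(a_Th_T^{-2}\|w\|_T^2+\enorm{w}_T^2\big)\lesssim\enorm{v}^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $R=\edual{e}{\cdot}$ and $e_\ell\coloneqq e-\sigma_\ell$. Then $e_0$ is orthogonal to $\XX_0^1$, and $\rho_{\ell,z}=\PP_{\ell,z}e_{\ell-1}$. Define
\[
\eta_\ell^2\coloneqq\sum_{z\in\ZZ_\ell}\enorm{\rho_{\ell,z}}^2=\edual{e_{\ell-1}}{\rho_\ell},\qquad\eta^2\coloneqq\enorm{\sigma_0}^2+\sum_{\ell=1}^L\eta_\ell^2 .
\]

\textbf{Step 1 (the error decreases by $\eta$):} Each element lies in $d+1$ patches, so $\enorm{\rho_\ell}^2\le(d+1)\,\eta_\ell^2$ and hence $\nu_\ell\ge(d+1)^{-1}$. Both choices of step-sizes thus satisfy
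\[
(d+1)^{-1}\le\lambda_\ell\le\nu_\ell\quad\text{for }1\le\ell\le L,\qquad\lambda_\ell\le d+1\quad\text{for }1\le\ell<L .
\]
Since $\nu_\ell\enorm{\rho_\ell}^2=\eta_\ell^2$, it follows that
\[
\enorm{e_{\ell-1}}^2-\enorm{e_\ell}^2=\lambda_\ell\big(2\eta_\ell^2-\lambda_\ell\enorm{\rho_\ell}^2\big)\ge\lambda_\ell\,\eta_\ell^2 .
\]
Summing over $\ell$ and using $\enorm{e}^2=\enorm{\sigma_0}^2+\enorm{e_0}^2$, we obtain
\begin{equation}\label{eq:decrease}
\enorm{e_L}^2\le\enorm{e}^2-(d+1)^{-1}\eta^2 .
\end{equation}

\textbf{Step 2 ($\eta$ bounds the error):} Apply Proposition~\ref{prop:dec} to $v=e$. The functions $e_0$ and $e-I_0e$ differ by an element of $\XX_0^1$, and $e_0=e_{\ell-1}+\sum_{j=1}^{\ell-1}\lambda_j\rho_j$. Using~\eqref{eq:tails} twice, we find
\begin{align*}
\enorm{e_0}^2&=\edual{e_0}{e-I_0e}=\sum_{\ell=1}^L\sum_{z\in\ZZ_\ell}\edual{e_{\ell-1}}{v_{\ell,z}}+\sum_{j=1}^{L-1}\lambda_j\edual{\rho_j}{e-I_je}\\
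&=\sum_{\ell=1}^L\sum_{z\in\ZZ_\ell}\edual{\rho_{\ell,z}}{v_{\ell,z}}+\sum_{j=1}^{L-1}\lambda_j\sum_{z\in\ZZ_j}\edual{\rho_{j,z}}{\PP_{j,z}(e-I_je)} .
\end{align*}
The Cauchy--Schwarz inequality, $\lambda_j\le d+1$, and~\eqref{eq:stable} give $\enorm{e_0}^2\lesssim\eta\,\enorm{e}$. Also $\enorm{\sigma_0}^2\le\eta\,\enorm{e}$. Hence $\enorm{e}\le C\eta$, with $C\ge1$ depending only on $d$, $\gamma$, and an upper bound for $\kappa$.

\textbf{Step 3 (conclusion):} Inserting this into~\eqref{eq:decrease} proves~(i) with $q^2\coloneqq1-(d+1)^{-1}C^{-2}$. For $\vec e=\chi(e)$, we have $\vec B^{\MG}[\vec A\vec e]=\chi(\sigma_L)$. Thus~(i) is assumption~\eqref{eq:B}, and Proposition~\ref{prop:gpcg} proves~(ii).\qed

\section{Linear and symmetric preconditioners}\label{sec:pcg}

\subsection{Preconditioners and corresponding result}
Let $\cS_0$ be the $\edual{\cdot}{\cdot}$-orthogonal projection onto $\XX_0^1$, and let $\cS_\ell\coloneqq\sum_{z\in\ZZ_\ell}\PP_{\ell,z}$ for $1\le\ell\le L$. With $\lambda\coloneqq(d+1)^{-1}$, put
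\[
\cE\coloneqq(I-\lambda\cS_L)\cdots(I-\lambda\cS_1)(I-\cS_0),
\]
and let $\cE^*$ be its adjoint in $\XX_L^p$ with respect to $\edual{\cdot}{\cdot}$. The symmetric multigrid and the additive Schwarz preconditioner of~\cite{HMP26} are determined as follows: $\vec B^{\SMG}\vec A$ is the matrix of $I-\cE\cE^*$, and $\vec B^{\AS}\vec A$ is the matrix of $\cS\coloneqq\sum_{\ell=0}^L\cS_\ell$. The next theorem contains~\cite[Theorems~16 and~19]{HMP26}.

\begin{theorem}[PCG with symmetric preconditioners]\label{thm:pcg}
Under the assumptions of Section~\ref{sec:setting}, both preconditioners are SPD. The spectrum of $\vec B^{\SMG}\vec A$ lies in $[1-q^2,1]$, with $q$ from Theorem~\ref{thm:main}. The spectrum of $\vec B^{\AS}\vec A$ lies in $[c,C]$, where $c,C>0$ depend only on $d$, $\gamma$, and an upper bound for $\kappa$. Each step of the preconditioned conjugate gradient method (PCG) contracts the energy error with factor at most $q^2/(2-q^2)$ and $(C-c)/(C+c)$, respectively.
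\end{theorem}

\subsection{Proof of Theorem~\ref{thm:pcg}}
Both operators are self-adjoint, so both preconditioners are symmetric. Positivity follows from the spectral bounds.

\textbf{Step 1 (symmetric multigrid):} The operator $\cE$ maps $e$ to $e-\sigma_L$ in the V-cycle with fixed step-sizes. By Theorem~\ref{thm:main}(i), it has norm at most $q$, so the spectrum of $\cE\cE^*$ lies in $[0,q^2]$.

\textbf{Step 2 (lower bound for $\cS$):} We have $\edual{\cS v}{v}=\enorm{\cS_0v}^2+\sum_{\ell,z}\enorm{\PP_{\ell,z}v}^2$. Proposition~\ref{prop:dec} gives
\[
\enorm{v}^2=\edual{\cS_0v}{I_0v}+\sum_{\ell,z}\edual{\PP_{\ell,z}v}{v_{\ell,z}}\lesssim\edual{\cS v}{v}^{1/2}\,\enorm{v}.
\]

\textbf{Step 3 (upper bound for $\cS$):} The levels $0$ and $L$ contribute at most $\enorm{v}^2$ and $(d+1)\enorm{v}^2$ to $\edual{\cS v}{v}$. From now on, $(\ell,z)$ runs through $1\le\ell<L$ and $z\in\VV_\ell^+$, and $\rho_{\ell,z}\coloneqq\PP_{\ell,z}v$. Since $\sum\enorm{\rho_{\ell,z}}^2=\edual{v}{\sum\rho_{\ell,z}}$, it suffices to show that
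\begin{equation}\label{eq:bessel}
\enorm{\textstyle\sum\rho_{\ell,z}}_{T_0}^2\lesssim\sum\enorm{\rho_{\ell,z}}_{T_0}^2\quad\text{for each }T_0\in\TT_0 .
\end{equation}
Group the pairs whose patch has an element inside $T_0$ by the largest $m$ with $\TT_\ell(z)\cap\FF_m(T_0)\ne\emptyset$. Let $w_m$ be the sum of the $\rho_{\ell,z}$ in group $m$, and let $s_m^2$ be the sum of their $\enorm{\rho_{\ell,z}}_{T_0}^2$. On $S\in\FF_m(T_0)$, each summand of $w_m$ is affine and satisfies $|\rho_{\ell,z}|\lesssim h_S|\nabla\rho_{\ell,z}|$, since it is a multiple of a hat function with $h_{\ell,z}\simeq h_S$. By Lemma~\ref{lem:count}, only boundedly many of them are non-zero on $S$. With~\eqref{eq:scaling}, this gives
\[
\enorm{w_m}_{T_0}^2\lesssim\sum_{S\in\FF_m(T_0)}\|w_m\|_{*,S}^2\lesssim s_m^2 .
\]
For $n\le m$, estimates~\eqref{eq:parts} and~\eqref{eq:gain} now yield the familiar strengthened Cauchy--Schwarz inequality
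\[
|\edual{w_n}{w_m}_{T_0}|\lesssim\sum_{T\in\FF_n(T_0)}\enorm{w_n}_T\,\|w_m\|_{*,T}\lesssim2^{-(m-n)/(2d)}\,s_ns_m .
\]
Summation over $n$ and $m$, with $2s_ns_m\le s_n^2+s_m^2$, proves~\eqref{eq:bessel}.

\textbf{Step 4 (contraction):} Let $\vec B$ be SPD and let the spectrum of $\vec B\vec A$ lie in $[c_1,c_2]$ with $c_1>0$. The residuals of PCG are $\vec B$-orthogonal, so Algorithm~\ref{alg:gpcg} coincides with PCG. Its iterates do not change if $\vec B$ is multiplied by a positive number. The matrix $2\vec B/(c_1+c_2)$ satisfies~\eqref{eq:B} with the factor $(c_2-c_1)/(c_2+c_1)$, and Proposition~\ref{prop:gpcg} completes the proof.\qed

\end{document}
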